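\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\bar T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp convergence rates for variational inequalities with convex and coercive Hamiltonians and H\"older continuous degenerate diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rate of the Hopf--Lax splitting scheme for semilinear parabolic variational inequalities whose diffusion may degenerate arbitrarily and whose coefficients are only $\alpha$-H\"older continuous in the parabolic distance, $\frac12<\alpha\le1$. The Hamiltonian is convex with superlinear power growth, and the obstacle and terminal datum are Lipschitz in the same distance. For $\alpha<1$ the underlying stochastic differential equation need not have a unique law. We prove that the scheme nevertheless converges with order $\alpha-\frac12$. For uniformly convex Hamiltonians of quadratic growth the order is $\min\{2\alpha-1,\alpha/2\}$, up to a logarithmic factor at $\alpha=\frac23$. The constants are independent of the dimension and linear in the time horizon. Planar examples with time-dependent coefficients show that the exponents are sharp and that uniform convergence can fail at $\alpha=\frac12$. The proof combines a feedback control that cancels the discretisation noise with a multiscale estimate for the costate of an almost optimal control.
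\end{abstract}

\section{Introduction}

Huang \cite{H} extended the splitting scheme of Huang, Liang and Zariphopoulou \cite{HLZ} to problems that combine optimal control with optimal stopping, that is, to the variational inequality
\begin{align}
\max\{-\partial_tu+g(t,x,\partial_xu,\partial_{xx}u),\,u-f(t,x)\}&=0&&\text{in }Q_T,\label{PDE}\\
u(T,x)&=U(x)&&\text{in }\R^n,\label{terminal}
\end{align}
where $Q_T=[0,T)\times\R^n$ and
\[
g(t,x,p,X)=-\tfrac12\tr\big(\sigma\sigma^T(t,x)X\big)-b(t,x)\cdot p+H(t,x,p).
\]
The matrix $\sigma\sigma^T$ may degenerate, and $H$ is convex and coercive in $p$. One step of the scheme, of length $\Delta$, combines a Gaussian Euler step, a Hopf--Lax minimisation and a truncation at the obstacle. For Lipschitz data it is proved in \cite{H} that the approximation $u^\Delta$ satisfies
\begin{equation}\label{old}
-C\Delta^{1/10}\le u-u^\Delta\le C\Delta^{1/4}.
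\end{equation}

Lipschitz continuity of $\sigma$ in $x$ is the standing hypothesis in the error analysis of degenerate Bellman equations; see \cite{K1,K2,J,BJ,JPR}, and \cite{BNTT} for splitting with the heat semigroup. Without it the diffusion itself may be ill-posed. For example, let $\sigma(x)=\min\{|x|,1\}^\alpha I$ in the plane, with $\alpha<1$. The equation $dX=\sigma(X)dW$, $X_0=0$, is then solved both by $X\equiv0$ and by a time-changed Brownian motion (cf.\ \cite{WY}). Thus, when $H=0$, there is no unique value to approximate.

We show that a coercive Hamiltonian restores quantitative stability, and we find the resulting rates. Suppose that $\sigma$, $b$ and $H$ are $\alpha$-H\"older continuous in $x$ and $\frac\alpha2$-H\"older continuous in $t$, with $\alpha>\frac12$. Suppose also that $f$ and $U$ have the Lipschitz regularity required in \cite{H}, and that $H$ grows like $|p|^m$ for some $m>1$. Let $\kappa\in[1,2]$ be the order of smoothness of the Legendre transform of $H$, in the sense of Assumption \ref{A2}. The value $\kappa=1$ is always allowed, and $\kappa=2$ is allowed if $H$ is uniformly convex and $m=2$. Our main result (Theorem \ref{main}) is
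\begin{equation}\label{new}
\sup_{\bar Q_T}|u-u^\Delta|\le C(1+T)\,\Delta^{\min\{\kappa(\alpha-\frac12),\,\frac\alpha2\}},
\end{equation}
with an extra logarithmic factor if $\alpha<1$ and the two exponents coincide. The constant $C$ depends neither on $T$ nor on the dimension. The exponent is sharp for every $\alpha$ and $\kappa$, and for $\alpha=\frac12$ the scheme need not converge uniformly (Theorem \ref{sharp}).

For $\alpha=1$ and Hamiltonians of power growth, \eqref{new} replaces both exponents in \eqref{old} by $\frac12$. Our main interest is in $\alpha<1$, where we know of no earlier error bound for \eqref{PDE} with arbitrary degeneracy, with or without the obstacle. Two exponents in \eqref{new} are familiar from linear problems. The order $\alpha-\frac12$ was obtained by Gy\"ongy and R\'asonyi \cite{GR} for the strong error of the Euler scheme in dimension one. The order $\alpha/2$ was obtained by Mikulevi\v cius and Platen \cite{MP} for its weak error under uniform ellipticity. Hence, for $\alpha>\frac23$, a uniformly convex Hamiltonian of quadratic growth gives a degenerate problem the same order as a uniformly elliptic one.

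The proof has two steps. First, we let the scheme follow a given controlled path by adding a feedback to the control. The feedback removes every discretisation error within a time window of length $\tau$, and so takes the place of Gronwall's lemma. Estimating its cost by its size gives the order $\alpha-\frac12$. The second step concerns $\kappa>1$. To first order, the cost of the feedback is a correlation between recent noise and the costate of the path. Since $\sigma$ is not differentiable, there is no adjoint equation from which to bound this correlation. We use almost optimality instead to compare the correlations for the windows $\tau$ and $2\tau$, and iterate over dyadic scales (Proposition \ref{costate}). The argument also gives a continuous dependence estimate with respect to $\sigma$.

Two works are closely related to ours. Kulik and Scheutzow \cite{KS} used an added drift to compensate for a H\"older diffusion coefficient of exponent above $\frac12$, and proved weak uniqueness for delay equations. Our first step adapts their idea. They remove the drift by Girsanov's theorem, which requires a nondegenerate $\sigma$, whereas we pay for it through the running cost. Ciomaga, L\^e, Ley and Topp \cite{CLLT} showed that a superlinear Hamiltonian yields a comparison principle under a $\frac12$-H\"older type condition on a nonlocal diffusion, with extensions to second order and time-dependent equations; see also \cite[Section 5.A]{CIL}. Our uniqueness proof follows their argument, and we do not claim it as new. Obtaining regularity of minimisers by comparison, when no Euler--Lagrange equation is available, is in the spirit of Giaquinta and Giusti \cite{GG}.

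Section \ref{sec2} states the assumptions and recalls the scheme. The error bound and the continuous dependence estimate are proved in Section \ref{sec3}, and their optimality is discussed in Section \ref{sec4}. Section \ref{sec5} concludes. The appendix contains the proof of the comparison principle.

\section{The approximation scheme for (\ref{PDE})}\label{sec2}

Vectors and matrices carry the Euclidean (Frobenius) norm. For a function $v$ on $\bar Q_T$ and $0<\delta\le1$, let $|v|_0=\sup|v|$, let $[v]_\delta$ be the smallest constant such that
\[
|v(t,x)-v(s,y)|\le[v]_\delta\big(|t-s|^{\delta/2}+|x-y|^\delta\big),
\]
and let $|v|_\delta=|v|_0+[v]_\delta$. The same notation is used for functions of $x$ alone. We write $\mathcal C_b$ for bounded continuous functions, $\mathcal C_b^\infty$ for bounded smooth functions with bounded derivatives, and $\bT=1+T$. The matrix $\sigma$ has size $n\times d$, and $W$ is a $d$-dimensional Brownian motion with its augmented filtration.

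\begin{assumption}\label{A1}
There are $\alpha\in(\frac12,1]$, $m>1$ and $M\ge1$ with the following properties.

(i) $|\sigma|_\alpha,\ |b|_\alpha,\ |U|_1,\ [f]_1\le M$. Moreover, $f$ is bounded, $f\ge-M$ and $f(T,\cdot)\ge U$.

(ii) $H$ is convex in $p$, $[H(\cdot,\cdot,p)]_\alpha\le M$ for every $p$, and
\[
M^{-1}|p|^m-M\le H(t,x,p)\le M|p|^m+M.
\]
\end{assumption}

Let $\ell=m/(m-1)$, and let $L(t,x,q)=\sup_p\{p\cdot q-H(t,x,p)\}$ be the Legendre transform of $H$.

\begin{assumption}\label{A2}
Either $\kappa=1$, in which case nothing is required, or $1<\kappa\le\min\{2,\ell\}$, $L$ is differentiable in $q$, and
\begin{equation}\label{smooth}
L(t,x,q+w)\le L(t,x,q)+\partial_qL(t,x,q)\cdot w+M|w|^\kappa(1+|q|+|w|)^{\ell-\kappa}.
\end{equation}
\end{assumption}

For $H=|p|^m/m-V(t,x)$ one can take $\kappa=\min\{2,\ell\}$. If $m=2$ and $H-|p|^2/(2M)$ is convex in $p$, then $\partial_qL$ is $M$-Lipschitz in $q$ and one can take $\kappa=2$.

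The letter $C$, and all other constants introduced in Sections \ref{sec2} and \ref{sec3}, depend only on $\alpha,m,\kappa$ and $M$ unless we say otherwise. In particular they do not depend on $T$, $n$, $d$ or $\sup f$. Taking for $f$ a large constant, our results therefore include the equation without obstacle.

By Assumption \ref{A1}(ii) and convexity, $L$ is continuous and
\begin{gather}
[L(\cdot,\cdot,q)]_\alpha\le M,\qquad C^{-1}|q|^\ell-M\le L\le C|q|^\ell+M,\qquad M|q|\le L+C,\label{L1}\\
|L(t,x,q+w)-L(t,x,q)|\le C|w|(1+|q|+|w|)^{\ell-1}.\label{L2}
\end{gather}

Solutions are understood in the viscosity sense \cite{CIL}. Their existence will follow from the convergence of the scheme. Uniqueness follows from the next result, which is proved in Appendix \ref{app}.

\begin{proposition}\label{comparison}
Suppose that Assumption \ref{A1} holds. If $u,v\in\mathcal C_b(\bar Q_T)$ are a subsolution and a supersolution of \eqref{PDE} and $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$.
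\end{proposition}

\subsection{The backward operator}

Let $0<\Delta\le\min\{1,T\}$ and $0\le t\le T-\Delta$. The operator of \cite{HLZ} acts on $\phi\in\mathcal C_b(\R^n)$ by
\begin{equation}\label{S}
\bS_t(\Delta)\phi(x)=\min_{y\in\R^n}\Big\{\Delta L\Big(t,x,\frac{x-y}\Delta\Big)+\E\,\phi\big(y+b(t,y)\Delta+\sigma(t,y)W_\Delta\big)\Big\}.
\end{equation}
The expression in braces is continuous. By \eqref{L1}, $y$ may be restricted to a ball about $x$ whose radius does not depend on $(t,x)$. Hence the minimum is continuous and is attained at a Borel function of $x$. The operator is monotone and commutes with the addition of constants. Since $L\ge-M$ and $L(t,x,0)\le M$, we also have $|\bS_t(\Delta)\phi|_0\le|\phi|_0+M\Delta$.

\subsection{The approximation scheme}

As in \cite{H}, we set $u^\Delta(T,\cdot)=U$ and
\begin{equation}\label{scheme}
u^\Delta(t,x)=\min\big\{\bS_t(\Delta)u^\Delta(t+\Delta,\cdot)(x),\,f(t,x)\big\},\qquad0\le t\le T-\Delta,
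\end{equation}
with $u^\Delta$ affine in $t$ on $[T-\Delta,T]$. The next lemma does not use the restriction $\alpha>\frac12$.

\begin{lemma}\label{basic}
Suppose that Assumption \ref{A1} holds. Then $u^\Delta\in\mathcal C_b(\bar Q_T)$, $|u^\Delta|_0\le M\bT$, and
\begin{equation}\label{layer}
|u^\Delta(t,\cdot)-U|_0\le C\sqrt\Delta\qquad\text{for }T-\Delta\le t\le T.
\end{equation}
Any uniform limit of $u^\Delta$ along a sequence $\Delta\to0$ is a viscosity solution of \eqref{PDE}--\eqref{terminal}.
\end{lemma}

\begin{proof}
Continuity and the bound $|u^\Delta(t,\cdot)|_0\le M(1+T-t)$ follow by backward induction. For $\phi=U$, the expectation in \eqref{S} differs from $U(y)$ by at most $C\sqrt\Delta$. The choice $y=x$ and the last inequality in \eqref{L1} thus give $|\bS_t(\Delta)U-U|_0\le C\sqrt\Delta$. Since $f(T-\Delta,\cdot)\ge U-M\sqrt\Delta$, we obtain \eqref{layer}.

Let $\phi\in\mathcal C_b^\infty(\bar Q_T)$ and $\mathcal A\phi=\partial_t\phi+b\cdot\partial_x\phi+\frac12\tr(\sigma\sigma^T\partial_{xx}\phi)$. Taylor's formula gives, uniformly in $(t,x)$,
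\[
\bS_t(\Delta)\phi(t+\Delta,\cdot)(x)=\min_q\big\{\Delta L(t,x,q)+(\phi+\Delta\mathcal A\phi)(t,x-\Delta q)\big\}+o(\Delta).
\]
Here $\mathcal A\phi$ is bounded and uniformly continuous, $\phi$ is Lipschitz and $L$ is superlinear. So the minimisers are bounded independently of $\Delta$, and the right side equals $\phi+\Delta\{\mathcal A\phi-H(t,x,\partial_x\phi)\}+o(\Delta)$. The scheme, written as
\[
\max\big\{\Delta^{-1}\big(u^\Delta-\bS_t(\Delta)u^\Delta(t+\Delta,\cdot)\big),\,u^\Delta-f\big\}=0,
\]
is therefore monotone and consistent with \eqref{PDE}. A bounded uniform limit of solutions of such a scheme is a viscosity solution \cite[proof of Theorem 2.1]{BS}. This step does not require a comparison principle.
\end{proof}

\section{Convergence rate of the approximation scheme}\label{sec3}

Assumptions \ref{A1} and \ref{A2} hold throughout this section. We shall compare two schemes with different time steps and then let one of the steps tend to zero. The estimates are expressed through $\alpha_\kappa=\kappa/(2\kappa-1)$ and the function
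\begin{equation}\label{omega}
\omega(\eta)=\begin{cases}
\eta^{\kappa(2-1/\alpha)}&\text{if }\alpha<\alpha_\kappa,\\
\eta\,\big(\log(e/\eta)\big)^{2\kappa}&\text{if }\alpha=\alpha_\kappa<1,\\
\eta&\text{if }\alpha>\alpha_\kappa\text{ or }\alpha=1,
\end{cases}\qquad0<\eta\le1.
\end{equation}
We also use the exponents
\[
k=2\ell>2,\qquad\vartheta=\frac12-\frac1k>0,\qquad\gamma=\frac{\alpha}{2-2\alpha}>\frac12.
\]
If $\alpha=1$, we put $\tau^\gamma=0$ for $0<\tau<1$.

\subsection{Controlled paths and the scheme}

Fix $(t_0,x_0)\in Q_T$. For processes on $[t_0,T]$, write
\[
\|v\|_r=\Big(\frac1\bT\,\E\int_{t_0}^T|v_s|^r\,ds\Big)^{1/r},\qquad\langle v,w\rangle=\frac1\bT\,\E\int_{t_0}^Tv_s\cdot w_s\,ds.
\]
The underlying measure has mass at most one. Hence $\|v\|_r$ is nondecreasing in $r$, and $\||v|^\alpha\|_r\le\|v\|_r^\alpha$.

Since the state equation may be ill-posed, we work with its approximate solutions. A \emph{path} is a quadruple $\pi=(q,\beta,\zeta,\nu)$. Here $\nu$ is a stopping time with values in $[t_0,T]$, and $q,\beta,\zeta$ are progressively measurable, with values in $\R^n$, $\R^n$ and $\R^{n\times d}$, such that $\|q\|_\ell<\infty$ and $|\beta|,|\zeta|\le M$. Its \emph{state}, \emph{cost} and \emph{defect} are
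\begin{align*}
X_s&=x_0+\int_{t_0}^s(\beta_r-q_r)\,dr+\int_{t_0}^s\zeta_r\,dW_r,\\
J(\pi)&=\E\Big[\int_{t_0}^\nu L(s,X_s,q_s)\,ds+G(\nu,X_\nu)\Big],\\
\mathrm{def}(\pi)&=\big\|\,|\beta-b(\cdot,X)|+|\zeta-\sigma(\cdot,X)|\,\big\|_k,
\end{align*}
where $G(t,\cdot)=f(t,\cdot)$ for $t<T$ and $G(T,\cdot)=U$.

Let $t_j=t_0+j\Delta$, let $N$ be the largest index with $t_N\le T$, and let $[s]$ be the largest grid point not exceeding $s$. We call $\pi$ an \emph{Euler path} if $\beta_s=b([s],X_{[s]})$ and $\zeta_s=\sigma([s],X_{[s]})$.

\begin{lemma}\label{incr}
For any path, the process $I_s=|X_s-X_{[s]}|^\alpha$ satisfies
\[
\|I\|_1+\|\min\{1,I\}\|_k\le C\Delta^{\alpha/2}(1+\|q\|_\ell).
\]
\end{lemma}

\begin{proof}
We have $|X_s-X_{[s]}|\le A_s+B_s$, where $A_s=\int_{[s]}^s|q_r|dr$ and $B_s=|\int_{[s]}^s(\beta\,dr+\zeta\,dW)|$. H\"older's inequality gives $\|A\|_\ell\le\Delta\|q\|_\ell$. The Burkholder--Davis--Gundy inequality, whose constants do not depend on the dimension \cite{MR}, gives $\|B\|_k\le C\sqrt\Delta$. This proves the bound for $\|I\|_1$. For the other bound, note that $\min\{1,A^\alpha\}\le A^{1/2}$ and $\|A^{1/2}\|_k=\|A\|_\ell^{1/2}$.
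\end{proof}

The next two lemmas bound $u^\Delta$ from below and from above by costs of paths.

\begin{lemma}\label{lower}
There are a constant $C_0$ and a path $\pi$ such that
\[
\|q\|_\ell\le C_0,\qquad\mathrm{def}(\pi)\le C_0\Delta^{\alpha/2},\qquad J(\pi)\le u^\Delta(t_0,x_0)+C_0\bT\Delta^{\alpha/2}.
\]
\end{lemma}

\begin{proof}
We construct $\pi$ one step at a time. Let $\iota$ be the first $j<N$ with $u^\Delta(t_j,X_{t_j})=f(t_j,X_{t_j})$, and let $\iota=N$ if there is none. For $j<\iota$, let $y_j$ be a measurably chosen minimiser in $\bS_{t_j}(\Delta)u^\Delta(t_{j+1},\cdot)(X_{t_j})$. For $j\ge\iota$, let $y_j=X_{t_j}$. When $[s]=t_j$, put
\[
q_s=(X_{t_j}-y_j)/\Delta,\qquad\beta_s=b(t_j,y_j),\qquad\zeta_s=\sigma(t_j,y_j).
\]
Let $\nu=t_\iota$ if $\iota<N$, and $\nu=T$ otherwise. For $j<N$ we have
\[
X_{t_{j+1}}=y_j+b(t_j,y_j)\Delta+\sigma(t_j,y_j)(W_{t_{j+1}}-W_{t_j}),
\]
so \eqref{scheme} yields
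\begin{equation}\label{dpp}
u^\Delta(t_0,x_0)=\E\Big[\int_{t_0}^{t_\iota}L([s],X_{[s]},q_s)\,ds+u^\Delta(t_\iota,X_{t_\iota})\Big].
\end{equation}
Since $|u^\Delta|_0\le M\bT$ and $q=0$ after $t_\iota$, it follows from \eqref{L1} that $\|q\|_\ell\le C$. Since $b$ and $\sigma$ are bounded and H\"older continuous,
\[
|\beta_s-b(s,X_s)|+|\zeta_s-\sigma(s,X_s)|\le C\big(\Delta^{\alpha/2}+\min\{1,I_s\}+(\Delta|q_s|)^{1/2}\big),
\]
and Lemma \ref{incr} bounds the defect.

By \eqref{L1} and Lemma \ref{incr}, replacing $([s],X_{[s]})$ by $(s,X_s)$ changes \eqref{dpp} by at most $C\bT\Delta^{\alpha/2}$. On $\{\iota<N\}$, the last term in \eqref{dpp} equals $G(\nu,X_\nu)$. On $\{\iota=N\}$ we have $q=0$ on $[t_N,T]$. By \eqref{layer}, replacing that term by $\int_{t_N}^TL(s,X_s,0)ds+U(X_T)$ then changes the expectation by at most $C\sqrt\Delta$.
\end{proof}

\begin{lemma}\label{upper}
Every Euler path $\pi$ satisfies $u^\Delta(t_0,x_0)\le J(\pi)+C\bT\Delta^{\alpha/2}(1+\|q\|_\ell)$.
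\end{lemma}

\begin{proof}
We let the scheme apply the control $q$ with a delay of one step. Put $\bar q_0=0$, $\bar q_j=\Delta^{-1}\int_{t_{j-1}}^{t_j}q_sds$ for $1\le j\le N$, and $\xi_j=X_{t_j}+\Delta\bar q_j$. Then $\xi_0=x_0$ and
\begin{equation}\label{xi}
\xi_{j+1}=X_{t_j}+b(t_j,X_{t_j})\Delta+\sigma(t_j,X_{t_j})(W_{t_{j+1}}-W_{t_j}).
\end{equation}
Let $\iota$ be the first $j\le N$ with $t_j\ge\nu$, and let $\iota=N$ if there is none. Choosing $y=X_{t_j}$ in \eqref{S} at the point $(t_j,\xi_j)$, we obtain from \eqref{scheme}
\begin{equation}\label{subopt}
u^\Delta(t_0,x_0)\le\E\Big[\sum_{j<\iota}\Delta L(t_j,\xi_j,\bar q_j)+u^\Delta(t_\iota,\xi_\iota)\Big].
\end{equation}
Let $\rho=\max\{t_0,t_\iota-\Delta\}$, so that $\rho\le\nu\le\rho+2\Delta$. The term $j=0$ in the sum is at most $M\Delta$. For $j\ge1$, Jensen's inequality gives
\[
\Delta L(t_j,\xi_j,\bar q_j)\le\int_{t_{j-1}}^{t_j}\Big(L(s,X_s,q_s)+M\big(\Delta^{\alpha/2}+I_s+|\xi_j-X_{t_{j-1}}|^\alpha\big)\Big)ds.
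\]
By \eqref{xi} and Lemma \ref{incr}, the expectation of the sum in \eqref{subopt} is therefore at most
\[
\E\int_{t_0}^\rho L(s,X_s,q_s)\,ds+C\bT\Delta^{\alpha/2}(1+\|q\|_\ell).
\]
For the last term in \eqref{subopt} we have
\[
u^\Delta(t_\iota,\xi_\iota)\le G(\nu,X_\nu)+M|\xi_\iota-X_\nu|+C\sqrt\Delta.
\]
If $\iota<N$, this follows from $u^\Delta\le f$. If $\iota=N$, it follows from \eqref{layer}, $\nu\ge T-2\Delta$ and $U\le f(T,\cdot)$. Finally, with an oriented second integral,
\[
\xi_\iota-X_\nu=\int_\rho^\nu q_s\,ds+\int_\nu^{t_\iota}(\beta\,ds+\zeta\,dW).
\]
The stopping times $\nu$ and $t_\iota$ differ by at most $\Delta$, so the second integral has expected norm at most $C\sqrt\Delta$. By \eqref{L1}, $M\int_\rho^\nu|q_s|ds\le\int_\rho^\nu L(s,X_s,q_s)ds+C\Delta$. Adding these estimates proves the lemma.
\end{proof}

\subsection{Tracking a path by feedback}

We now turn a path with small defect into an Euler path of almost the same cost. For a continuous process $D$, equal to zero at all times $s\le t_0$, and $\tau>0$, define
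\begin{equation}\label{KR}
K_\tau D_s=\frac{D_s-D_{s-\tau}}\tau,\qquad R_\tau D_s=D_s-\int_{t_0}^sK_\tau D_r\,dr=\frac1\tau\int_{s-\tau}^s(D_s-D_r)\,dr.
\end{equation}
If $D$ is an accumulated error and $K_\tau D$ is used as a control, the remaining error is $R_\tau D$. It depends only on the increments of $D$ in the last $\tau$ units of time.

\begin{lemma}\label{window}
Let $D=\int_{t_0}^\cdot(\beta'ds+\zeta'dW)$, $\mu=\||\beta'|+|\zeta'|\|_k$ and $0<\tau\le1$. Let $O_s(D)$ be the oscillation of $D$ on $[s-3\tau,s]$. Then
\[
\|O(D)\|_k\le C\sqrt\tau\,\mu,\qquad\E\sup_{s\le T}O_s(D)\le C\bT\tau^\vartheta\mu.
\]
\end{lemma}

\begin{proof}
Extend $\beta'$ and $\zeta'$ by zero outside $[t_0,T]$. On a deterministic interval $P$ of length at most $4\tau$, the Burkholder--Davis--Gundy and H\"older inequalities give
\[
\E\sup_{r,r'\in P}|D_r-D_{r'}|^k\le C\tau^{k/2-1}\,\E\int_P(|\beta'_r|+|\zeta'_r|)^kdr.
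\]
Taking $P=[s-3\tau,s]$ and integrating in $s$ gives the first bound. Summing over the intervals $P=[i\tau,(i+4)\tau]$, $i\in\mathbb Z$, gives $\E\sup_sO_s(D)^k\le C\bT\tau^{k/2-1}\mu^k$, which implies the second.
\end{proof}

Let $\mathcal M$ be the set of martingales $\Gamma=\int_{t_0}^\cdot\chi\,dW$ with $\chi$ progressively measurable, $\R^{n\times d}$-valued and $\|\chi\|_k\le1$. If $\kappa>1$ and $\pi$ is a path with $\|q\|_\ell\le C_0$, we define its \emph{costate} $p$ and a measure $Z$ of the correlation of $p$ with recent noise:
\[
p_s=\partial_qL(s,X_s,q_s)\mathbf 1_{\{s<\nu\}},\qquad Z(\tau)=1+\sup_{\Gamma\in\mathcal M}\langle p,K_\tau\Gamma\rangle.
\]
By \eqref{L2}, $\|p\|_m\le C$. H\"older's inequality and Lemma \ref{window} then give
\begin{equation}\label{crude}
1\le Z(\tau)\le C\tau^{-1/2},\qquad0<\tau\le1.
\end{equation}

Part (ii) of the next proposition includes an additional perturbation of amplitude $\lambda$. We shall use it to improve \eqref{crude}.

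\begin{proposition}\label{tracking}
There is a constant $\tau_0\in(0,\frac12]$ with the following property. Let $\Delta^{\alpha/2}\le\eta$ and $\eta^2\le\tau\le\tau_0$, and let $\pi$ be a path with $\|q\|_\ell\le C_0$ and $\mathrm{def}(\pi)\le(C_0+1)\eta$.

(i) We have $u^\Delta(t_0,x_0)-J(\pi)\le C\bT(\eta+\tau^\gamma)/\sqrt\tau$.

(ii) Let $\kappa>1$, $0\le\lambda\le\sqrt\tau$, $\Gamma\in\mathcal M$ and $\mu_0=\eta+\tau^\gamma+(\lambda\sqrt\tau)^\alpha$. Then
\begin{equation}\label{track}
\frac{u^\Delta(t_0,x_0)-J(\pi)}\bT\le-\lambda\langle p,K_\tau\Gamma-K_{2\tau}\Gamma\rangle+C\Big(Z(\tau)\mu_0+\Big(\frac{\mu_0+\lambda}{\sqrt\tau}\Big)^\kappa+\lambda\tau^\vartheta\Big).
\end{equation}
\end{proposition}

\begin{proof}
We treat both parts together, with $\lambda=0$ in (i). Note that $\Delta\le\eta^2\le\tau$. Define an Euler path $\hat\pi=(q+w,\hat\beta,\hat\zeta,\nu)$, with state $Y$, by
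\[
D_s=\int_{t_0}^s(\hat\beta-\beta)\,dr+\int_{t_0}^s(\hat\zeta-\zeta)\,dW,\qquad w=K_\tau D-\lambda(K_\tau\Gamma-K_{2\tau}\Gamma).
\]
This definition is explicit. Once $Y$ is known up to $t_j$, the coefficients $\hat\beta=b(t_j,Y_{t_j})$ and $\hat\zeta=\sigma(t_j,Y_{t_j})$ determine $D$, then $w$, and then $Y$ on the next step. Put $\mu=\||\hat\beta-\beta|+|\hat\zeta-\zeta|\|_k\le4M$.

\emph{Step 1: distance between the states.} By \eqref{KR},
\[
Y-X=D-\int_{t_0}^\cdot w_r\,dr=R_\tau D+\lambda(R_{2\tau}\Gamma-R_\tau\Gamma).
\]
Hence $|Y_s-X_s|$, $|Y_{[s]}-X_{[s]}|$ and $\tau|w_s|$ are each at most $O_s(D)+2\lambda O_s(\Gamma)$. Lemma \ref{window} gives
\begin{gather}
\|Y-X\|_k+\|Y_{[\cdot]}-X_{[\cdot]}\|_k+\tau\|w\|_k\le C\sqrt\tau(\mu+\lambda),\label{dist1}\\
\E\sup_s|Y_s-X_s|\le C\bT\tau^\vartheta(\mu+\lambda).\label{dist2}
\end{gather}

\emph{Step 2: estimate of $\mu$.} Write
\[
\hat\zeta_s-\zeta_s=\big(\sigma([s],Y_{[s]})-\sigma([s],X_{[s]})\big)+\big(\sigma([s],X_{[s]})-\sigma(s,X_s)\big)+\big(\sigma(s,X_s)-\zeta_s\big),
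\]
and split $\hat\beta-\beta$ in the same way. The three terms are controlled by \eqref{dist1}, Lemma \ref{incr} and the defect of $\pi$, respectively. Thus, for a constant $C_1\ge1$,
\[
\mu\le C_1\big((\mu\sqrt\tau)^\alpha+(\lambda\sqrt\tau)^\alpha+\eta\big).
\]
Set $\tau_0=(2C_1)^{-2}$. Then $C_1(\mu\sqrt\tau)^\alpha\le\mu/2+C\tau^\gamma$. This follows from Young's inequality if $\alpha<1$, and from $\tau\le\tau_0$ if $\alpha=1$. Consequently,
\begin{equation}\label{mu}
\mu\le C\mu_0,\qquad\|Y-X\|_k^\alpha\le C\mu_0,\qquad\|w\|_k\le C\,\frac{\mu_0+\lambda}{\sqrt\tau}\le C.
\end{equation}
The last inequality holds because $\eta,\lambda\le\sqrt\tau$ and $\alpha,\gamma>\frac12$.

\emph{Step 3: the cost.} Apply Lemma \ref{upper} to $\hat\pi$. Then replace $Y$ by $X$ in $J(\hat\pi)$, using \eqref{L1}, \eqref{dist2} and \eqref{mu}. This gives
\[
u^\Delta(t_0,x_0)\le J(\pi)+\E\int_{t_0}^\nu\big(L(s,X_s,q_s+w_s)-L(s,X_s,q_s)\big)ds+C\bT(\mu_0+\lambda\tau^\vartheta).
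\]
By \eqref{L2} and H\"older's inequality, the expectation is at most $C\bT\|w\|_k$. This proves (i). If $\kappa>1$, then \eqref{smooth} bounds it by $\bT(\langle p,w\rangle+C\|w\|_k^\kappa)$. The martingale part of $D$ contributes at most $Z(\tau)\mu$ to $\langle p,K_\tau D\rangle$, by the definition of $Z$. Applied to the drift part of $D$, the operator $K_\tau$ gives a moving average of $\hat\beta-\beta$, which contributes at most $\|p\|_m\mu$. So $\langle p,K_\tau D\rangle\le CZ(\tau)\mu_0$, and (ii) follows from \eqref{mu}.
\end{proof}

\subsection{Regularity of the costate}

For an almost optimal path, the left side of \eqref{track} is almost nonnegative. The inequality then bounds $Z(\tau)$ in terms of $Z(2\tau)$.

\begin{proposition}\label{costate}
Let $\alpha<1$ and $\kappa>1$. There is a constant $\eta_0>0$ with the following property. If $\Delta^{\alpha/2}\le\eta\le\eta_0$ and $\pi$ is the path of Lemma \ref{lower}, then there is $\tau\in[\eta^2,\tau_0]$ such that
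\begin{equation}\label{goal}
\tau^\gamma\le C\eta\qquad\text{and}\qquad\eta Z(\tau)+(\eta/\sqrt\tau)^\kappa\le C\omega(\eta).
\end{equation}
\end{proposition}

\begin{proof}
Let $\gamma_*=\kappa/(2\kappa-2)\ge1$. Then $\gamma-\gamma_*$ has the same sign as $\alpha-\alpha_\kappa$. Consider $\tau\le\tau_0$ and $\lambda$ with
\begin{equation}\label{range}
\max\{\eta,\tau^\gamma\}\le\lambda\le\sqrt\tau,
\end{equation}
and put $\varepsilon=\max\{\eta,\tau^\gamma\}/\lambda\le1$. Since $(\lambda\sqrt\tau)^\alpha=\lambda^\alpha(\tau^\gamma)^{1-\alpha}$, we have $\mu_0\le3\varepsilon^{1-\alpha}\lambda$. By Lemma \ref{lower}, the left side of \eqref{track} is at least $-C_0\eta\ge-C_0\mu_0$. We divide \eqref{track} by $\lambda$, use $\langle p,K_{2\tau}\Gamma\rangle\le Z(2\tau)-1$, and take the supremum over $\Gamma\in\mathcal M$. For a constant $C_2\ge1$, this gives
\begin{equation}\label{rec}
(1-C_2\varepsilon^{1-\alpha})Z(\tau)\le Z(2\tau)+C_2\big(\lambda/\tau^{\gamma_*}\big)^{\kappa-1}+C_2\tau^\vartheta.
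\end{equation}
Let $\tau_*=\eta^{1/\min\{\gamma,\gamma_*\}}\ge\eta^2$. In each of the following cases we iterate \eqref{rec} up to a scale $\tau_1\le\tau_0$, and use \eqref{crude} beyond it. We take $\eta_0$ so small that the starting scale is at most $\tau_1$.

(i) \emph{The case $\alpha<\alpha_\kappa$.} Here $\tau_*^\gamma=\eta$. Let $a=(\gamma_*-\gamma)(\kappa-1)>0$. Choose a constant $A\ge1$ with $1-C_2A^{\alpha-1}\ge2^{-a/2}$, and then a constant $\tau_1\le\tau_0$ with $A\tau_1^{\gamma-1/2}\le1$. For $\tau_*\le\tau\le\tau_1$, the value $\lambda=A\tau^\gamma$ satisfies \eqref{range}, and $\varepsilon=1/A$. So \eqref{rec} yields
\[
\tau^aZ(\tau)\le2^{-a/2}(2\tau)^aZ(2\tau)+C.
\]
Iteration gives $Z(\tau_*)\le C\tau_*^{-a}$. Since
\[
\eta\tau_*^{-a}=(\eta/\sqrt{\tau_*})^\kappa=\eta^{\kappa(2-1/\alpha)},
\]
we obtain \eqref{goal} with $\tau=\tau_*$.

(ii) \emph{The case $\alpha>\alpha_\kappa$.} Here $\tau_*^{\gamma_*}=\eta$, and therefore $(\eta/\sqrt{\tau_*})^\kappa=\eta$. For $\tau_*\le\tau\le\tau_0$, let $\lambda$ be the geometric mean of $\max\{\eta,\tau^\gamma\}$ and $\tau^{\gamma_*}$. Then \eqref{range} holds, and
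\[
\lambda/\tau^{\gamma_*}=\varepsilon=\varepsilon(\tau):=\max\big\{(\tau_*/\tau)^{\gamma_*},\,\tau^{\gamma-\gamma_*}\big\}^{1/2}.
\]
Choose constants $A\ge1$ and $\tau_1\le\tau_0$ such that $C_2\varepsilon(\tau)^{1-\alpha}\le\frac12$ for $A\tau_*\le\tau\le\tau_1$. Along the scales $\tau=2^iA\tau_*\le\tau_1$, $i\ge0$, the sums of $\varepsilon(\tau)^{1-\alpha}$, $\varepsilon(\tau)^{\kappa-1}$ and $\tau^\vartheta$ are bounded by geometric series, uniformly in $\eta$. Iterating \eqref{rec}, we get
\[
Z(A\tau_*)\le\exp\Big(2C_2\sum\varepsilon^{1-\alpha}\Big)\Big(C+C_2\sum(\varepsilon^{\kappa-1}+\tau^\vartheta)\Big)\le C.
\]
Hence \eqref{goal} holds with $\tau=A\tau_*$.

(iii) \emph{The case $\alpha=\alpha_\kappa$.} Now $\tau_*^\gamma=(\eta/\sqrt{\tau_*})^\kappa=\eta$, and we let $A$ and $\tau_1$ depend on $\eta$. Put
\[
\Lambda=\log(e/\eta),\qquad A=(2C_2\Lambda)^{1/(1-\alpha)},\qquad\tau_1=\min\{\tau_0,A^{-2(\kappa-1)}\}.
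\]
Since $\gamma-\frac12=\frac1{2(\kappa-1)}$, the value $\lambda=A\tau^\gamma$ satisfies \eqref{range} for $\tau_*\le\tau\le\tau_1$. Then \eqref{rec} gives
\[
\Big(1-\frac1{2\Lambda}\Big)Z(\tau)\le Z(2\tau)+CA^{\kappa-1}.
\]
There are at most $C\Lambda$ dyadic scales between $\tau_*$ and $\tau_1$, and $Z\le CA^{\kappa-1}$ on $[\tau_1,1]$ by \eqref{crude}. As $(\kappa-1)/(1-\alpha)=2\kappa-1$, we conclude that $Z(\tau_*)\le C\Lambda A^{\kappa-1}\le C\Lambda^{2\kappa}$. So \eqref{goal} holds with $\tau=\tau_*$.
\end{proof}

\subsection{The error bound and continuous dependence}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $\omega$ be given by \eqref{omega}. Then \eqref{PDE}--\eqref{terminal} has a unique viscosity solution $u\in\mathcal C_b(\bar Q_T)$. The following estimates hold with $C=C(\alpha,m,\kappa,M)$.

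(i) For $0<\Delta\le\min\{1,T\}$,
\[
|u-u^\Delta|_0\le C(1+T)\,\omega(\Delta^{\alpha/2}).
\]
In particular, \eqref{new} holds unless $\alpha=\alpha_\kappa<1$. In that case it holds with the additional factor $(\log(e/\Delta))^{2\kappa}$.

(ii) Let $\bar u$ be the solution obtained when $\sigma$ is replaced by an $n\times d$ coefficient $\bar\sigma$ with $|\bar\sigma|_\alpha\le M$. If $|\sigma-\bar\sigma|_0\le\eta$ for some $\eta\in(0,1]$, then
\[
|u-\bar u|_0\le C(1+T)\,\omega(\eta).
\]
\end{theorem}

\begin{proof}
Let $\bar u^h$ be the solution of the scheme with coefficient $\bar\sigma$ and time step $h$. We claim that
\begin{equation}\label{cauchy}
|u^\Delta-\bar u^h|_0\le C\bT\omega(\eta)\qquad\text{whenever}\qquad\max\{\Delta^{\alpha/2},h^{\alpha/2},|\sigma-\bar\sigma|_0\}\le\eta\le1.
\end{equation}
Both functions are bounded by $M\bT$ and $\omega(\eta)\ge\eta$, so we may assume that $\eta$ is smaller than any given constant. Fix $(t_0,x_0)\in Q_T$, and let $\pi$ be the path given by Lemma \ref{lower} for the pair $(\bar\sigma,h)$. Then
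\[
J(\pi)\le\bar u^h(t_0,x_0)+C_0\bT\eta,
\]
and the defect of $\pi$ with respect to $\sigma$ is at most $(C_0+1)\eta$. Hence Proposition \ref{tracking} applies to $\pi$ for the pair $(\sigma,\Delta)$. There are three cases.

If $\alpha=1$, we use Proposition \ref{tracking}(i) with $\tau=\tau_0$. If $\alpha<1$ and $\kappa=1$, we use it with $\tau=\eta^{1/\gamma}$, for which $\eta/\sqrt\tau=\eta^{2-1/\alpha}$. If $\alpha<1$ and $\kappa>1$, we take $\tau$ from Proposition \ref{costate} for the pair $(\bar\sigma,h)$. The function $Z$ depends only on $\pi$ and $L$, so we may insert \eqref{goal} into \eqref{track}, with $\lambda=0$, for the pair $(\sigma,\Delta)$.

In each case $u^\Delta(t_0,x_0)\le J(\pi)+C\bT\omega(\eta)$. Interchanging the two schemes, we obtain \eqref{cauchy}.

With $\bar\sigma=\sigma$, \eqref{cauchy} shows that $u^\Delta$ is uniformly Cauchy as $\Delta\to0$. Its limit $u$ is a viscosity solution by Lemma \ref{basic}, and it is unique by Proposition \ref{comparison}. Letting $h\to0$ in \eqref{cauchy} gives (i). Letting both $\Delta$ and $h$ tend to zero gives (ii).
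\end{proof}

\section{Optimality of the convergence rate}\label{sec4}

In the following example the noise vanishes at certain points at all grid times, so the scheme can remain there at no cost. Between grid times a small noise moves the true state away, and the H\"older diffusion then pushes it outwards. Holding it back requires a control of size $\Delta^{\alpha-1/2}$.

\begin{theorem}\label{sharp}
Let $\frac12\le\alpha\le1$, $1\le\kappa\le2$, $n=d=2$ and $T=1$. There are data satisfying Assumptions \ref{A1} and \ref{A2}, with the value $\alpha=\frac12$ now permitted, and points $z_N\in\R^2$ with the following property. For every viscosity solution $u\in\mathcal C_b(\bar Q_T)$ of \eqref{PDE}--\eqref{terminal}, every $N\ge1$ and $\Delta=1/N$,
\begin{equation}\label{lb}
u(0,z_N)-u^\Delta(0,z_N)\ge\tfrac13\Delta^{\alpha/2}+\tfrac1{288}\Delta^{\kappa(\alpha-1/2)}.
\end{equation}
If $\alpha=\frac12$, no subsequence of $(u^{1/N})$ converges uniformly on $\bar Q_T$.
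\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Let $z_N=(10N,0)$, $\varrho(x)=\min\{1,\inf_N|x-z_N|\}$, and
\[
\varphi_N(t)=\dist(t,N^{-1}\mathbb Z)^{\alpha/2},\qquad\varphi(t,x)=\sum_{N\ge1}\varphi_N(t)\min\{1,(2-|x-z_N|)^+\}.
\]
The summands have disjoint supports, so $0\le\varphi\le1$ and $|\varphi|_\alpha<\infty$. If $\kappa>1$, let $m=\kappa/(\kappa-1)$ and $H_0(s)=s^m/m$. If $\kappa=1$, let $m=2$ and $H_0(s)=\frac12((s-1)^+)^2$. With a constant $B\ge7$ to be chosen independently of $N$, put
\[
\sigma=(\varrho^\alpha+\varphi)I,\qquad b=0,\qquad H=H_0(|p|)-B\varrho-\varphi,\qquad U=B\varrho,\qquad f\equiv B.
\]
These data satisfy the assumptions for some $M$.

Fix $N$. At the points $(j/N,z_N)$ we have $\sigma=0$ and $L(\cdot,\cdot,0)=0$. Choosing $y=z_N$ in each step of the scheme gives $u^\Delta(0,z_N)\le U(z_N)=0$.

\emph{Step 2: a subsolution.} Let $r=\sqrt\Delta$, $\theta=r^{2\alpha-1}/12$ and $\lambda=\theta^{\kappa-1}\in[\theta,1]$. Then $\lambda\theta-H_0(\lambda)=\theta^\kappa/\kappa$, and
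\begin{equation}\label{phi}
\varphi_N\le r^\alpha\le12\lambda,\qquad\int_0^1\varphi_N\,dt\ge\frac{r^\alpha}3,\qquad\int_0^1\varphi_N^2\,dt\ge\frac{r^{2\alpha}}4.
\end{equation}
Fix a smooth function $F$ with $F(s)\le s$ for all $s$, $F(s)=s$ for $s\le2$, and $F(s)=-13$ for $s\ge4$. Write $R=|x-z_N|$ and $\psi=\sqrt{R^2+r^2}$. On the cylinder $\{0\le t\le1,\ R\le4\}$, define
\[
v(t,x)=\lambda\big(F(\psi)-r\big)+\int_t^1c(s)\,ds,\qquad c=\varphi_N+\frac{\lambda\varphi_N^2}{3r}-H_0(\lambda).
\]
By \eqref{phi}, $c\le\min\{2,13\lambda\}$. Hence $v\le6<f$, $v(1,\cdot)\le R\le U$, and $v\le0$ on $\{R=4\}$.

We claim that $-\partial_tv+g(t,x,\partial_xv,\partial_{xx}v)\le0$. Where $1\le R\le4$, we have $\varrho=1$, and all terms other than $-B\varrho$ are bounded independently of $N$. The claim holds there once $B$ is large enough. Where $R\le1$, we have $F(\psi)=\psi$, $\varphi=\varphi_N$, $|\partial_x\psi|\le1$ and, because $n=2$,
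\[
\tr\partial_{xx}\psi=\frac{R^2+2r^2}{\psi^3}\ge\frac1\psi.
\]
Moreover,
\[
\frac{(R^\alpha+\varphi_N)^2}{2\psi}\ge\frac{\varphi_N^2}{3r}.
\]
For $R\le r$ this follows from $\psi\le\sqrt2\,r$. For $R\ge r$ the left side is at least $R^{2\alpha-1}/3\ge r^{2\alpha-1}/3$, and we use $\varphi_N\le r^\alpha$. Therefore
\[
-\partial_tv+g(t,x,\partial_xv,\partial_{xx}v)\le c-\frac{\lambda\varphi_N^2}{3r}+H_0(\lambda)-\varphi_N=0,
\]
which proves the claim.

\emph{Step 3: comparison.} We argue directly, so as to include $\alpha=\frac12$. If $v$ is a classical subsolution and $\delta>0$, then $u-v+\delta/t$ has no negative interior minimum. Indeed, at such a point $u<v\le f$, and the supersolution inequality for the test function $v-\delta/t$ would give $-\delta/t^2\ge0$.

Apply this first on the whole space to the subsolutions $-\delta\sqrt{1+|x|^2}-5\delta(1-t)$, $0<\delta\le1$. Letting $\delta\to0$ gives $u\ge0$. Thus the function $v$ of Step 2 satisfies $v\le u$ for $R=4$ and for $t=1$, and the same argument gives $v\le u$ on the cylinder. By \eqref{phi},
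\[
u(0,z_N)\ge v(0,z_N)=\int_0^1c(s)\,ds\ge\frac{r^\alpha}3+\lambda\theta-H_0(\lambda)=\frac{r^\alpha}3+\frac{\theta^\kappa}\kappa.
\]
This proves \eqref{lb}. If $\alpha=\frac12$, the right side of \eqref{lb} is at least $\frac1{288}$. A uniform limit of a subsequence would be a viscosity solution by Lemma \ref{basic}, so no such limit exists.
\end{proof}

\begin{remark}\label{rem}
Let $\alpha>\frac12$, and let $\bar u$ be the solution for the above data with $\varphi$ replaced by $0$. Step 1 and Theorem \ref{main} give $\bar u(0,z_N)\le0$. This has two consequences.

(i) Keep only the $N$th summand of $\varphi$. Steps 2 and 3 are unchanged, and the data for $u$ and $\bar u$ coincide at all times $j/N$. Hence any method that reads the coefficients only at these times has, for one of the two problems, an error of at least half the right side of \eqref{lb}.

(ii) Replace $\varphi$ by a constant $\eta\in(0,1]$ in $\sigma$, and by $0$ in $H$. Repeat Steps 2 and 3 with $r=\eta^{1/\alpha}$ and $c=\lambda\eta^2/(3r)-H_0(\lambda)$. This gives $|u-\bar u|_0\ge\frac1{288}\eta^{\kappa(2-1/\alpha)}$, while the diffusion coefficients differ by $\sqrt2\,\eta$. So the exponent in Theorem \ref{main}(ii) is sharp for $\alpha<\alpha_\kappa$, even for time-independent data. For uniformly convex Hamiltonians of quadratic growth, the solution thus depends Lipschitz continuously on $\sigma$ if $\alpha>\frac23$, and need not do so if $\alpha<\frac23$.
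\end{remark}

\section{Conclusion}\label{sec5}

For convex Hamiltonians of superlinear power growth, and Lipschitz obstacles and terminal data, the splitting scheme of \cite{HLZ,H} converges whenever the coefficients are H\"older continuous with exponent $\alpha>\frac12$, however degenerate the diffusion is. The sharp exponent is $\min\{\kappa(\alpha-\frac12),\alpha/2\}$. Its first term is the cost of the control that keeps the scheme near a given path, and its second is the error made by freezing the coefficients. The constants are independent of the dimension and linear in the horizon.

Several questions remain. We do not know whether a logarithmic factor is necessary at $\alpha=\alpha_\kappa<1$. The example of Theorem \ref{sharp} uses time-dependent coefficients and two space dimensions, so better rates for the scheme are not excluded for autonomous or one-dimensional problems. Finally, we used the power growth of $H$ to estimate the cost of the feedback, and have not treated all the coercive Hamiltonians allowed in \cite{H}.

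\appendix
\section{Proof of Proposition \ref{comparison}}\label{app}

We follow the scaling argument of \cite{CLLT}. Constants in this appendix may depend on $n$. Let $0<\theta<1$, and let $q$ be a subgradient of $H(t,x,\cdot)$ at $p$. Then $p$ is a subgradient of $L(t,x,\cdot)$ at $q$, so $|p|^m\le C(1+|q|)^\ell$ by \eqref{L2}. Using \eqref{L1}, we get
\begin{equation}\label{gain}
\begin{split}
\theta H(t,x,p/\theta)&\ge p\cdot q-\theta L(t,x,q)=H(t,x,p)+(1-\theta)L(t,x,q)\\
&\ge H(t,x,p)+(1-\theta)(C^{-1}|p|^m-C).
\end{split}
\end{equation}

Suppose that $u-v$ is positive somewhere. Then there are $a,\rho>0$ such that $u-v-\rho/t\ge3a$ at some point. Let $\psi(x)=\sqrt{1+|x|^2}$ and
\[
\Phi(t,x,y)=\theta u(t,x)-v(t,y)-\frac{|x-y|^2}{2\varepsilon}-\delta\psi(x)-\frac\rho t.
\]
For $\theta$ close to $1$ and $\delta$ small, we have $\max\Phi\ge2a$ and $(1-\theta)(|u|_0+|f|_0)\le a$. For fixed $\delta$, as $\varepsilon\to0$, the maximum points $(t,x,y)$ stay in a compact subset of $(0,T]\times\R^{2n}$ and $|x-y|\to0$. If $t=T$, or if $v(t,y)\ge f(t,y)$, then the terminal inequality or the inequality $u\le f$ gives $\Phi\le a+o(1)$. So $t<T$ and $v(t,y)<f(t,y)$ for small $\varepsilon$.

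Put $p=(x-y)/\varepsilon$ and $p'=p+\delta\partial_x\psi(x)$. The parabolic theorem on sums \cite[Theorem 8.3]{CIL} and the two viscosity inequalities yield
\[
\frac\rho{T^2}+\theta H(t,x,p'/\theta)-H(t,y,p)\le\frac{3}{2\varepsilon}|\sigma(t,x)-\sigma(t,y)|^2+|b(t,x)-b(t,y)|\,|p|+C\delta.
\]
The first term on the right is at most $C|x-y|^{2\alpha-1}|p|$. By convexity and Assumption \ref{A1}(ii),
\[
|H(t,x,p')-H(t,y,p)|\le M|x-y|^\alpha+C\delta(1+|p|)^{m-1}.
\]
Combining these bounds with \eqref{gain}, we obtain, for $|x-y|\le1$ and $\delta\le1$,
\[
\frac\rho{T^2}+(1-\theta)(C^{-1}|p|^m-C)\le C\big(|x-y|^{2\alpha-1}+\delta\big)(1+|p|^m),
\]
where $C$ does not depend on $\theta$, $\delta$ or $\varepsilon$. Fix $\theta$ so close to $1$ that also $C(1-\theta)\le\rho/(2T^2)$. The left side is then at least $c(1+|p|^m)$, with $c>0$ independent of $\delta$ and $\varepsilon$. Since $2\alpha>1$, taking first $\delta$ and then $\varepsilon$ small gives a contradiction. \qed

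\end{document}
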